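# Clustering Motion with the Optimal Competitive Factor

Claude

*Autonomous unpublished manuscript*

> The most curious part of the thing was, that the trees and the other things round them never changed their places at all: however fast they went, they never seemed to pass anything.
>
> *Through the Looking-Glass*, Lewis Carroll

**Abstract.** Har-Peled proved that points moving in $\mathbb{R}^d$ along polynomial trajectories of degree $\mu$ can be split, once and for all, into $k^{\mu+1}$ clusters whose radii never exceed $2^{\mu+1}-1$ times the current optimal $k$-center radius. No smaller number of clusters guarantees a bounded factor. We keep the number of clusters and reduce the factor to $O(\sqrt{\mu+1})$, with a constant independent of $d$ and $k$. This is optimal, up to an absolute constant, for every $d\ge1$ and $k\ge2$, and such a clustering can be found in polynomial time. Over all norms, the optimal factor is exactly $\mu+1$.

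The main step is a dimension-free bound of Littlewood–Offord type on the number of well-separated points of a product set that lie near a subspace.

## 1. Introduction

A clustering of moving points usually has to be repaired as the points move. This paper determines how good a clustering can be if it is never repaired and uses as few clusters as possible.

***k*-Center Clustering.** For a finite set $X\subseteq\mathbb{R}^d$, let $r_{\rm opt}(X,k)$ be the least $r$ such that $k$ balls of radius $r$ cover $X$. The farthest-point algorithm of Gonzalez [G] approximates this radius within a factor of 2. For moving points, most work lets the clusters change with time and controls the cost of the changes. Examples are the kinetic data structures in [GGH+] and [FM] and the stability analysis in [HKM+].

**Static Clustering.** Let $P$ be a set of $n$ moving points in $\mathbb{R}^d$ with *degree of motion* $\mu$. That is, each coordinate of each $p(t)$ is a polynomial in $t$ of degree at most $\mu$. Write $P[t]$ for the set of positions at time $t$. Following Har-Peled [HP], a *$(c,N,k)$-static clustering* is a partition of $P$ into at most $N$ parts such that, at every time $t\in\mathbb{R}$, each part fits in a ball of radius $c\cdot r_{\rm opt}(P[t],k)$.

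The main structural result of [HP, Lemma 3.7] is that a $(2^{\mu+1}-1,\,k^{\mu+1},\,k)$-static clustering always exists. The proof lowers the degree by one at each step, and each step roughly doubles the factor. The same paper shows that $k^{\mu+1}$ clusters are needed for any finite factor. It also obtains smaller factors with more clusters, whose number grows exponentially with $d(\mu+1)$. We know of no later improvement of the factor for $k^{\mu+1}$ clusters, and of no lower bound that grows with $\mu$.

**Our Results.** We prove that there is an absolute constant $C$ such that every $P$ has a

$$\bigl(C\sqrt{\mu+1},\ k^{\mu+1},\ k\bigr)\text{-static clustering}$$

(Theorem 5.1). For every $k\ge2$, the factor cannot be less than $\sqrt{(\mu+2)/48}$, even on the line (Theorem 5.3).

In Section 2 we replace the induction on the degree by a choice of a few representative times. Using $\mu+1$ times gives the factor $\mu+1$ in every norm. Our constant $C$ is very large, so this is the bound to use for moderate $\mu$. The times are chosen by maximizing a determinant. This idea is classical for Fekete points and optimal designs; see [MO] for rectangular determinants.

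It is known that $2\nu$ samples control a $\nu$-dimensional function space up to a factor $O(\sqrt\nu)$ [KPUU]. Overlaying the optimal clusterings at that many times, however, gives up to $k^{2\mu+2}$ clusters. Our main task is to bring the count back to exactly $k^{\mu+1}$. The positions at $\mu+1+s$ times satisfy $s$ linear relations. We choose the times so that every relation is spread over many of them, and then show that each relation saves a full factor of $k$.

Section 3 contains the analytic estimates for this step. The combination of the Fourier transform with the Brascamp–Lieb inequality follows Ball [Ba] and Rudelson and Vershynin [RV]. We also adapt the level-set method of Halász [Ha] to obtain a gain of the kind in Kesten's inequality [K]. Section 4 proves the counting theorem. Section 5 derives the clustering, an algorithm and the lower bounds, and Section 6 lists some remaining questions.

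## 2. Choosing the Times

Fix $P$ and $k$, and put $\nu=\mu+1$ and $r(t)=r_{\rm opt}(P[t],k)$. For $\varepsilon>0$ define

$$u(t)=\frac{(1,t,\dots,t^\mu)}{r(t)+\varepsilon}\in\mathbb{R}^\nu,\qquad \bar p(t)=\frac{p(t)}{r(t)+\varepsilon}\quad(p\in P).\tag{1}$$

For each $p$, the point $\bar p(t)$ is the image of $u(t)$ under a linear map that does not depend on $t$. The vectors $u(t)$ at any $\nu$ distinct times span $\mathbb{R}^\nu$. For each $t$ there is a set $A(t)$ of at most $k$ points such that every $\bar p(t)$ is within distance 1 of $A(t)$.

**Theorem 2.1.** *For every norm on $\mathbb{R}^d$, the set $P$ has a $(\mu+1,k^{\mu+1},k)$-static clustering.*

*Proof.* Let $T$ be a finite set of at least $\nu$ times, and let $\varepsilon>0$. Choose $t_1,\dots,t_\nu\in T$ to maximize $|\det(u(t_1),\dots,u(t_\nu))|$. By Cramer's rule, for each $t\in T$ we have $u(t)=\sum_i\ell_iu(t_i)$ with $|\ell_i|\le1$.

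Label each $p$ by a tuple $(a_1,\dots,a_\nu)$, where $a_i\in A(t_i)$ is within distance 1 of $\bar p(t_i)$. Then $\bar p(t)$ is within distance $\nu$ of $\sum_i\ell_ia_i$. The labels therefore define at most $k^\nu$ clusters, of radius at most $\nu(r(t)+\varepsilon)$ at every $t\in T$.

There are finitely many partitions of $P$ into at most $k^\nu$ parts. Suppose that each had radius greater than $\nu r(t)$ at some time $t$. Putting these times into $T$ and taking $\varepsilon$ small would contradict the previous paragraph. □

For the Euclidean norm we use more times, and charge a fixed penalty for each one.

**Lemma 2.2.** *Let $U$ be a finite spanning subset of $\mathbb{R}^\nu$, and let $0<\eta\le1/2$. There are $u_1,\dots,u_m\in U$, not necessarily distinct, with $\nu\le m\le2\nu$, and an $(m-\nu)\times m$ matrix $W$ with orthonormal rows, such that:*

(i) *Every $u\in U$ can be written as $\sum_i\ell_iu_i$ with $\sum_i\ell_i^2\le1/\eta$.*

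(ii) *Every row of $W$ is a linear dependence among $u_1,\dots,u_m$.*

(iii) *Every column of $W$ has squared length at most $\eta$.*

*Proof.* Over all finite sequences $u_1,\dots,u_m$ in $U$, maximize $\eta^m\det B$, where $B=\sum_iu_iu_i^T$. The determinant is $O(m^\nu)$, so the maximum is attained. It is positive because $U$ spans.

Appending $u$ multiplies the objective by $\eta(1+u^TB^{-1}u)$, so $u^TB^{-1}u\le1/\eta$. Taking $\ell_i=u_i^TB^{-1}u$ gives (i).

Let the rows of $W$ be an orthonormal basis of the space of dependences. Then $W^TW=I-(u_i^TB^{-1}u_j)_{i,j}$, so the $i$th column has squared length $1-u_i^TB^{-1}u_i$. Deleting $u_i$ multiplies the objective by $(1-u_i^TB^{-1}u_i)/\eta$, which gives (iii). Summing (iii) over the columns yields $m-\nu\le\eta m$, and hence $m\le2\nu$. □

## 3. Gaussian Sums over Product Sets

We regard a tuple $x=(x_1,\dots,x_m)$ of points of $\mathbb{R}^d$ as an $m\times d$ matrix. We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the Frobenius norm. A matrix $W$ is a *contraction* if $WW^T\preceq I$. Throughout, $G$ is a standard Gaussian vector in $\mathbb{R}^d$, and $\varphi$ is its density.

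We use two published inequalities.

* **Gaussian Brascamp–Lieb inequality** (see [CDP, Theorem 1(i)]). Let $Z_1,\dots,Z_m$ be centered, jointly Gaussian vectors, and let $q_i>0$. Suppose that their joint covariance matrix is at most the block-diagonal matrix with blocks $q_i\operatorname{Cov}(Z_i)$. Then $\mathbf E\prod_iF_i(Z_i)\le\prod_i(\mathbf EF_i(Z_i)^{q_i})^{1/q_i}$ for all measurable $F_i\ge0$.

* **Sharp Hausdorff–Young inequality** [Be]. If $1<p\le2$ and $1/p+1/q=1$, then $\|\hat F\|_q/\|\hat\varphi\|_q\le\|F\|_p/\|\varphi\|_p$ for all $F\in L^p(\mathbb{R}^d)$.

**Definition 3.1.** Let $A\subseteq\mathbb{R}^d$ be finite and nonempty. For $f:A\to[0,\infty)$, let $\hat f(\xi)=\sum_af(a)e^{\mathrm i\langle\xi,a\rangle}$. For $\theta,\lambda>0$ put

$$N_{\theta,\lambda}(f)=\Bigl(\mathbf E\,\bigl|\hat f(\sqrt{2\lambda\theta}\,G)\bigr|^{1/\theta}\Bigr)^{\theta},\qquad \chi_\lambda(A)=\max_{a\in A}\sum_{a'\in A}e^{-\lambda|a-a'|^2/4}.$$

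Also put $N_{0,\lambda}(f)=\sum_af(a)$. Note that $\chi_\lambda(A)$ is nonincreasing in $\lambda$.

**Lemma 3.2.** *Let $W$ be an $s\times m$ contraction with columns $w_i$, and let $\theta_i=|w_i|^2$. For finite sets $A_i\subseteq\mathbb{R}^d$, functions $f_i:A_i\to[0,\infty)$ and any $s\times d$ matrix $z$,*

$$\sum_{x\in\prod_iA_i}e^{-\lambda\|Wx-z\|^2}\prod_if_i(x_i)\le\prod_iN_{\theta_i,\lambda}(f_i).$$

*Proof.* Let $\mathbf G$ be a standard Gaussian $s\times d$ matrix. Since $e^{-\lambda\|y\|^2}=\mathbf Ee^{\mathrm i\sqrt{2\lambda}\langle\mathbf G,y\rangle}$, the left side is at most $\mathbf E\prod_i|\hat f_i(\sqrt{2\lambda}\,\mathbf G^Tw_i)|$. A zero column contributes the constant $N_{0,\lambda}(f_i)$. The vector $\mathbf G^Tw_i$ has covariance $\theta_iI_d$, and the joint covariance is $W^TW\otimes I_d\preceq I$. Apply the Brascamp–Lieb inequality to the nonzero columns, with $q_i=1/\theta_i$. □

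**Lemma 3.3.** *If $0\le\theta\le1/3$ and $p=1/(1-\theta)$, then*

$$N_{\theta,\lambda}(f)\le\chi_\lambda(A)^{2\theta}\Bigl(\sum_af(a)^p\Bigr)^{1/p}.$$

*Proof.* The case $\theta=0$ is trivial. Otherwise, rescale $A$ so that $\lambda=1/2$, and let $F(y)=\sum_af(a)\varphi(y-a)$. With $q=1/\theta$ we have

$$N_{\theta,1/2}(f)=\|\hat F\|_q/\|\hat\varphi\|_q\le\|F\|_p/\|\varphi\|_p.$$

Write $F^p=F\cdot F^{p-1}$ and expand the first factor. With $Z=G/\sqrt p$, this gives

$$\frac{\|F\|_p^p}{\|\varphi\|_p^p}=\sum_af(a)\,\mathbf E\Bigl(\sum_{a'}f(a')\,e^{\langle Z,a'-a\rangle-|a'-a|^2/2}\Bigr)^{p-1}.$$

Bound the inner sum using $\sum_j y_j\le(\sum_j\sqrt{y_j})^2$. Then apply Jensen's inequality, which is valid because $2(p-1)\le1$. Since $\mathbf Ee^{\langle Z,v\rangle/2-|v|^2/4}\le e^{-|v|^2/8}$, the right side is at most

$$\sum_af(a)\bigl((K\sqrt f)(a)\bigr)^{2(p-1)},\qquad\text{where } K(a,a')=e^{-|a-a'|^2/8}.$$

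The row and column sums of $K$ are at most $\chi=\chi_{1/2}(A)$, so $K$ has norm at most $\chi$ on $\ell_{2p}$. By Hölder's inequality, the last sum is at most

$$\|f\|_p\,\|K\sqrt f\|_{2p}^{2(p-1)}\le\chi^{2(p-1)}\|f\|_p^p.$$

Take $p$th roots and use $(p-1)/p=\theta$. □

For a well-separated set, Lemma 3.3 bounds $N_{\theta,\lambda}(1_A)$ by slightly more than $|A|^{1-\theta}$. We need a bound strictly below this value. The next two lemmas provide it.

**Lemma 3.4.** *There is an absolute integer $M\ge2$ with the following property. Let $\psi\ge0$ be the characteristic function of a random vector in $\mathbb{R}^d$, with $\mathbf E\psi(G)\le3/4$. Then $\mathbf E[\psi(\sigma G)^M]\le\frac16\mathbf E\psi(G)$ for every $\sigma\ge2$.*

*Proof.* Write $\psi(\xi)=\mathbf E\cos\langle\xi,V\rangle$. For $\sigma_1\ge\sigma_2\ge0$ and any $z$,

$$\mathbf E\psi(z+\sigma_1G)=\mathbf E\bigl[\cos\langle z,V\rangle\,e^{-\sigma_1^2|V|^2/2}\bigr]\le\mathbf E\psi(\sigma_2G).\tag{2}$$

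The same inequality holds for $\psi^M$, which is also a characteristic function. The function $D=\sqrt{1-\psi}$ is continuous, even and subadditive, because $2D(\xi)^2=\mathbf E|e^{\mathrm i\langle\xi,V\rangle}-1|^2$.

Let $\alpha=1/1728$. Let $\zeta,\xi$ be independent copies of $\sqrt2\,G$, and put

$$I=\{t\in[0,1]:D(\zeta+t\xi)\le\alpha\}.$$

Call $\xi$ *good* if $D(\xi)\ge1/4$. For good $\xi$, choose $t_1,\dots,t_{144}\in[0,1]$ with $D(t_l\xi)=3l\alpha$. For $t\in I+t_l$, the value $D(\zeta+t\xi)$ is within $\alpha$ of $3l\alpha$. These 144 translates of $I$ are therefore disjoint subsets of $[0,2]$. On them $D\le1/3$, so $\psi\ge8/9$. Thus

$$144\,|I|\le\tfrac98\int_0^2\psi(\zeta+t\xi)\,dt.$$

Taking expectations and using (2),

$$\int_0^1\Pr[t\in I\text{ and }\xi\text{ is good}]\,dt\le\tfrac1{64}\mathbf E\psi(G).$$

Fix $t\in[0,1]$ and condition on $\zeta+t\xi$. Then $\xi$ is Gaussian with covariance $\frac{2}{1+t^2}I_d\succeq I_d$. By (2), the conditional mean of $\psi(\xi)$ is at most $3/4$. If $\xi$ is not good then $\psi(\xi)>15/16$, so by Markov's inequality $\xi$ is good with conditional probability at least $1/5$. It follows that

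$$\int_0^1\Pr[t\in I]\,dt\le\tfrac5{64}\mathbf E\psi(G)\le\tfrac1{12}\mathbf E\psi(G).$$

Choose $M$ with $(1-\alpha^2)^{M-1}\le1/12$. Then $\psi^M\le\psi/12+1_{\{D\le\alpha\}}$. For $t\in[0,1]$, the covariance of $\zeta+t\xi$ is at most $4I_d$. Hence (2), applied to $\psi^M$, gives

$$\mathbf E[\psi(\sigma G)^M]\le\int_0^1\mathbf E[\psi(\zeta+t\xi)^M]\,dt\le\tfrac16\mathbf E\psi(G).\qquad\square$$

**Lemma 3.5.** *If $|A|\ge2$, $\chi_\lambda(A)\le1.1$ and $0\le\theta\le1/(4M)$, then $N_{\theta,8M\lambda}(1_A)\le4^{-\theta}|A|^{1-\theta}$.*

*Proof.* We may assume $\theta>0$. Let $q$ be the largest even integer not exceeding $1/(M\theta)$. Then $q\ge4$, and $\sigma^2:=8M\theta q\ge4$. Put $\phi=\hat1_A/|A|$ and $\psi(\xi)=|\phi(\sqrt{2\lambda/q}\,\xi)|^q$. Since $q$ is even, $\psi$ is a nonnegative characteristic function. Lemma 3.3, with $1/q$ in place of $\theta$, gives $\mathbf E\psi(G)\le1.21/|A|\le3/4$.

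As $|\phi|\le1$ and $qM\le1/\theta$, Lemma 3.4 yields

$$\mathbf E\bigl|\phi(\sqrt{16M\lambda\theta}\,G)\bigr|^{1/\theta}\le\mathbf E[\psi(\sigma G)^M]\le\frac{1.21}{6|A|}\le\frac1{4|A|}.\qquad\square$$

## 4. Counting Separated Tuples near a Subspace

Fix the absolute constants

$$\Lambda=2^{11}M,\qquad\tau=\frac1{12\Lambda},\qquad\eta=\tau^2,\qquad\delta=\frac{\tau}{20}.$$

The lemmas of this section use the following setting.

* $W$ is an $s\times m$ matrix with orthonormal rows, where $s\ge1$. Its columns satisfy $\theta_i:=|w_i|^2\le\eta$. Note that $\sum_i\theta_i=s$.
* $A_1,\dots,A_m\subseteq\mathbb{R}^d$ are nonempty sets of at most $k$ points, where $k\ge2$.
* $\mathcal X\subseteq\prod_iA_i$ satisfies

$$\|Wx\|\le\delta\ \text{ for all }x\in\mathcal X,\qquad\|x-x'\|^2>32/\tau\ \text{ for all distinct }x,x'\in\mathcal X.\tag{3}$$

Our goal is $|\mathcal X|\le k^{m-s}$. The estimates of Section 3 are weak where the sets $A_i$ are crowded. We show that in exactly those places, $\mathcal X$ is much smaller than the corresponding Gaussian sum.

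**Definition 4.1.** Let $\beta\ge1$, which we call the *scale*. A nonempty finite set $Q$ is *dense* if $\ln|Q|\ge\beta\operatorname{diam}(Q)^2$. In particular, singletons are dense. Partition a finite set $A$ into *cells* in two phases.

1. While the remaining points contain a dense set of size at least $e^\beta$, remove an inclusion-minimal such set. These cells are *heavy*.
2. While points remain, remove a largest dense set. These cells are *light*, and they have size less than $e^\beta$.

Let $A^{(0)}$ be the union of the heavy cells. For $j\ge1$, let $A^{(j)}$ be the union of the light cells of size $j$.

**Lemma 4.2.** *For $j\ge1$, every nonempty $A^{(j)}$ satisfies $\chi_{64\beta}(A^{(j)})\le j+0.1$. Every heavy cell $Q$ satisfies $\chi_{64\beta}(Q)\le e^{2\beta}$.*

*Proof.* Suppose that all dense subsets of a set $B$ have size at most $j$, for some real $j\ge1$. Fix $a\in B$, and let $0=\rho_1\le\rho_2\le\cdots$ be the distances from $a$ to the points of $B$. For $l>j$, the $l$ nearest points do not form a dense set, so $\ln l<4\beta\rho_l^2$. Hence

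$$\sum_le^{-16\beta\rho_l^2}\le j+\sum_{l\ge2}l^{-4}\le j+0.1.$$

This applies to $B=A^{(j)}$. Indeed, all of $A^{(j)}$ was still present when the first light cell of size $j$ was chosen as a largest dense set.

For a heavy cell $Q$ and $a\in Q$, delete one point other than $a$. By minimality, the bound applies to the rest with $j=e^\beta$. Restoring the deleted point gives a total of at most $e^\beta+1.1\le e^{2\beta}$. □

For the next two lemmas, fix $\beta\ge1$, and partition each $A_i$ at its own scale $\beta_i\in[\beta,2\beta]$.

**Definition 4.3.** A *box* is a product $\mathbf Q=\prod_iQ_i$, where $Q_i$ is a cell of $A_i$. With $g_i=\ln|Q_i|$, its *weight* and *load* are

$$\Gamma(\mathbf Q)=\sum_i\theta_ig_i,\qquad L(\mathbf Q)=\sum_i\theta_i\min(1,g_i/\beta_i).$$

For a tuple $x$, we write $\Gamma(x)$ and $L(x)$ for the values of the box containing it. Note that $\Gamma\ge\beta L$ and $\operatorname{diam}(Q_i)^2\le g_i/\beta$.

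**Lemma 4.4.** *If $L(\mathbf Q)\le\tau$, then*

$$|\mathcal X\cap\mathbf Q|\le\exp\Bigl(\frac{\tau\beta}2-\frac{\Gamma(\mathbf Q)}{8\tau}\Bigr)\sum_{x\in\mathbf Q}e^{-\Lambda\beta\|Wx\|^2}.$$

*Proof.* Let $H$ denote Shannon entropy, with natural logarithms. We use the Gibbs inequality $H(X)+\mathbf E\ln F(X)\le\ln\sum_xF(x)$, valid for $F\ge0$.

We will choose a set $R$ of indices and numbers $\kappa_i$, $i\in R$, depending only on $\mathbf Q$, such that

$$0\le\kappa_i\le\tau\quad\text{and}\quad\theta_i\le\tau\kappa_i.\tag{4}$$

Fixing the coordinates outside $R$ divides $\mathbf Q$ into fibers. Let $\mathbf F$ be a fiber that meets $\mathcal X$, let $X$ be uniform on $\mathcal X\cap\mathbf F$, and put $Z=\sum_{x\in\mathbf F}e^{-\Lambda\beta\|Wx\|^2}$. It suffices to prove

$$H(X)\le\ln Z+\frac{\tau\beta}2-\frac{\Gamma(\mathbf Q)}{8\tau},\tag{5}$$

since we can then exponentiate and sum over the fibers.

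Define a random tuple $Y\in\mathbf F$ with independent coordinates. For $i\in R$, let $Y_i$ be uniform on $Q_i$ with probability $\kappa_i$, and distributed as $X_i$ otherwise. By concavity of entropy,

$$H(Y)\ge\sum_{i\in R}\bigl((1-\kappa_i)H(X_i)+\kappa_ig_i\bigr).$$

We have $\|W\mathbf EX\|\le\delta$, and $|\mathbf EY_i-\mathbf EX_i|\le\kappa_i\operatorname{diam}(Q_i)$ for $i\in R$. Using independence, the fact that $W$ is a contraction, and (4), we get

$$\begin{aligned}\mathbf E\|WY\|^2&=\|W\mathbf EY\|^2+\sum_{i\in R}\theta_i\,\mathbf E|Y_i-\mathbf EY_i|^2\\&\le2\delta^2+\sum_{i\in R}(2\kappa_i^2+\theta_i)\frac{g_i}\beta\ \le\ 2\delta^2+\frac{3\tau}\beta\sum_{i\in R}\kappa_ig_i.\end{aligned}$$

Since $3\tau\Lambda=1/4$, the Gibbs inequality for $Y$ gives

$$\ln Z\ge\sum_{i\in R}\Bigl((1-\kappa_i)H(X_i)+\tfrac34\kappa_ig_i\Bigr)-2\Lambda\beta\delta^2.\tag{6}$$

Our constants also satisfy

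$$(2\Lambda+128/\tau)\,\delta^2\le\tau/2.\tag{7}$$

Call an index $i$ *small* if $g_i<16\beta$, and *large* otherwise. Let $\Gamma_0$ be the sum of $\theta_ig_i$ over the small indices.

*Case 1: $\Gamma_0\ge\Gamma(\mathbf Q)/2$.* A small index satisfies $g_i\le16\beta\min(1,g_i/\beta_i)$, so $\Gamma_0\le16\beta\tau$. Since $\theta_i\le\tau^2$, the sum of $g_i$ over all small indices is at least $\Gamma_0/\tau^2$. Let $R$ be a minimal set of small indices with $\sum_{i\in R}g_i\ge\Gamma_0/\tau^2$, and let $\kappa_i=\tau$. Then (4) holds, and minimality gives

$$\sum_{i\in R}g_i\le\Gamma_0/\tau^2+16\beta\le32\beta/\tau.$$

Thus $\operatorname{diam}(\mathbf F)^2\le32/\tau$. By (3), the fiber contains only one point of $\mathcal X$, so $H(X)=0$. Moreover,

$$\tfrac34\sum_{i\in R}\kappa_ig_i\ge\frac{3\Gamma_0}{4\tau}\ge\frac{\Gamma(\mathbf Q)}{8\tau}.$$

Now (5) follows from (6) and (7).

*Case 2: $\Gamma_0<\Gamma(\mathbf Q)/2$.* Let $R$ be the set of large indices, and let $\kappa_i=\theta_i/\tau$. Again (4) holds. The cells $Q_i$ with $i\in R$ are heavy, so $\sum_{i\in R}\theta_i\le L(\mathbf Q)\le\tau$. The matrix $W'$ with columns $w_i/\sqrt\tau$, $i\in R$, is therefore a contraction, and its columns have squared lengths $\kappa_i$. On $\mathbf F$ we have $\|Wx\|^2/\tau=\|W'x_R-z\|^2$ for a fixed matrix $z$.

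Let $f_i(a)=\Pr[X_i=a]^{1-\kappa_i}$ for $a\in Q_i$. By Lemma 4.2, $\chi_{128\beta}(Q_i)\le e^{4\beta}\le e^{g_i/4}$. Lemmas 3.2 and 3.3 then give

$$\sum_{x\in\mathbf F}e^{-128\beta\|Wx\|^2/\tau}\prod_{i\in R}f_i(x_i)\le\prod_{i\in R}e^{\kappa_ig_i/2}.$$

By the Gibbs inequality for $X$,

$$H(X)\le\sum_{i\in R}\Bigl((1-\kappa_i)H(X_i)+\tfrac12\kappa_ig_i\Bigr)+\frac{128\beta\delta^2}{\tau}.$$

Together with (6) and (7), this gives $H(X)\le\ln Z+\tau\beta/2-\frac14\sum_{i\in R}\kappa_ig_i$. Finally, $\sum_{i\in R}\kappa_ig_i\ge\Gamma(\mathbf Q)/(2\tau)$, and (5) follows. □

**Lemma 4.5.** *We have*

$$\sum_{x\in\prod_iA_i,\ L(x)\le\tau}e^{-\Lambda\beta\|Wx\|^2-30\Gamma(x)}\le3^{-s}k^{m-s}.$$

*Proof.* Put $\pi_{ij}=|A_i^{(j)}|/k$, and ignore empty classes. Consider a product $\prod_iA_i^{(j_i)}$ that contains a tuple of load at most $\tau$. Let $J=\{i:j_i=0\}$. Then $\sum_{i\in J}\theta_i\le\tau$, so the matrix $B=\sum_{i\notin J}w_iw_i^T$ satisfies $I/2\preceq B\preceq I$.

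Let $W'$ have columns $B^{-1/2}w_i$, $i\notin J$. Its rows are orthonormal, and its squared column lengths $\theta_i'$ satisfy

$$\theta_i\le\theta_i'\le2\theta_i\le\frac1{4M},\qquad\sum_{i\notin J}\theta_i'=s.$$

Once the coordinates in $J$ are fixed,

$$\|Wx\|^2\ge\tfrac12\|B^{-1/2}Wx\|^2=\tfrac12\|W'x_{J^c}-z\|^2$$

for a fixed $z$. Apply Lemma 3.2 to $W'$ and the indicator functions of the classes, with $\lambda=\Lambda\beta/2=8M\cdot128\beta$.

By Lemmas 4.2, 3.3 and 3.5, an index $i\notin J$ with $j_i=j$ contributes a factor of at most $|A_i^{(j)}|^{1-\theta_i'}$ times

* $1$, if $j=1$ and $A_i^{(1)}$ is a single point;
* $4^{-\theta_i'}\le4^{-\theta_i}$, if $j=1$ and $|A_i^{(1)}|\ge2$;
* $(j+0.1)^{2\theta_i'}\le j^{6\theta_i}$, if $j\ge2$.

Here $|A_i^{(j)}|^{1-\theta_i'}\le k^{1-\theta_i'}\pi_{ij}^{1-2\theta_i}$. A coordinate $i\in J$ can be fixed in $k\pi_{i0}\le k\pi_{i0}^{1-2\theta_i}$ ways. The term $e^{-30\Gamma(x)}$ supplies a further factor $j_i^{-30\theta_i}$ for $i\notin J$, and at most $e^{-30\theta_i}$ for $i\in J$.

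This product of classes therefore contributes at most

$$k^{m-s}\prod_i\pi_{ij_i}^{1-2\theta_i}\,\omega_{ij_i}^{\theta_i},$$

where $\omega_{i0}=e^{-30}$, $\omega_{ij}=j^{-24}$ for $j\ge2$, and $\omega_{i1}$ is $1$ if $A_i^{(1)}$ is a single point and $1/4$ otherwise.

Now sum over all $(j_1,\dots,j_m)$. The sum factors over $i$. Since $\sum_j\pi_{ij}\le1$, Hölder's inequality gives

$$\sum_j\pi_{ij}^{1-2\theta_i}\omega_{ij}^{\theta_i}=\sum_j\pi_{ij}^{1-4\theta_i}\bigl(\pi_{ij}^{1/2}\omega_{ij}^{1/4}\bigr)^{4\theta_i}\le\Bigl(\sum_j\pi_{ij}^{1/2}\omega_{ij}^{1/4}\Bigr)^{4\theta_i}.$$

In the last sum, the term $j=1$ is at most $2^{-1/2}$, because either $\omega_{i1}=1/4$ or $\pi_{i1}=1/k\le1/2$. The other terms add up to at most $e^{-7.5}+\sum_{j\ge2}j^{-6}<0.02$. Hence the $i$th factor is at most $(3/4)^{4\theta_i}\le3^{-\theta_i}$. The lemma follows from $\sum_i\theta_i=s$. □

It remains to pay for the factor $e^{\tau\beta/2}$ in Lemma 4.4. We do so by counting each tuple at scales where its load has only just dropped to $\tau$.

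**Theorem 4.6.** *There are absolute constants $\eta,C_0>0$ such that the following holds for all $d,k\ge1$ and $\rho>0$. Let $W$ be an $s\times m$ matrix with orthonormal rows and with columns of squared length at most $\eta$. Let $A_1,\dots,A_m\subseteq\mathbb{R}^d$ have at most $k$ points each. Suppose that every tuple $x$ of a set $\mathcal X\subseteq\prod_iA_i$ satisfies $\|Wx\|\le\rho$, and that distinct tuples of $\mathcal X$ are at distance greater than $C_0\rho$. Then $|\mathcal X|\le k^{m-s}$.*

*Proof.* The cases $s=0$ and $k=1$ are trivial. Take $C_0=\sqrt{32/\tau}/\delta$ and rescale so that $\rho=\delta$. Then (3) holds.

Let $\beta_*=s/\tau$. Since $\theta_i\le\tau/4$, we can split the indices into $b$ groups so that the $\theta_i$ in each group sum to at most $\tau/2$, and in all but one group they sum to at least $\tau/4$. Thus $b\le4s/\tau+1\le5\beta_*$.

We define stages $h=0,1,2,\dots$. At stage 0, all scales equal $\beta_*$. To pass to the next stage, double the scales in one group and recompute the cells in that group only. The groups are taken in cyclic order. At stage $h$, all scales lie in $[\beta,2\beta]$ for $\beta=2^{\lfloor h/b\rfloor}\beta_*$.

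The load of a tuple changes by at most $\tau/2$ from one stage to the next. Eventually all cells are singletons and all loads are zero. Assign each $x\in\mathcal X$ to the first stage at which $L(x)\le\tau$.

Note that $1/(16\tau)\ge30$. By Lemmas 4.4 and 4.5, at most $e^{s/2}3^{-s}k^{m-s}$ tuples are assigned to stage 0.

A tuple assigned to a later stage lies in a box with $\tau/2<L\le\tau$. Such a box has $\Gamma\ge\beta\tau/2$, and so

$$\frac{\tau\beta}2-\frac\Gamma{8\tau}\le\frac{\tau\beta}2-\frac\beta{32}-30\Gamma\le-\frac\beta{64}-30\Gamma.$$

By the same two lemmas, this stage receives at most $e^{-\beta/64}3^{-s}k^{m-s}$ tuples.

Since $\beta_*\ge1/\tau>10^4$,

$$b\sum_{l\ge0}e^{-2^l\beta_*/64}\le10\beta_*e^{-\beta_*/64}\le1.$$

Summing over the stages, $|\mathcal X|\le(e^{s/2}+1)\,3^{-s}k^{m-s}\le k^{m-s}$. □

## 5. Optimal Static Clustering of Moving Points

Call a subset $S\subseteq P$ *$c$-scattered* if, for every two distinct $p,q\in S$, there is a time $t$ with $|p(t)-q(t)|>c\,r(t)$. Let $C=(C_0+2)\sqrt{2/\eta}$, where $\eta$ and $C_0$ are the constants of Theorem 4.6.

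**Theorem 5.1.** *Let $P$ be a finite set of moving points in Euclidean $\mathbb{R}^d$ with degree of motion $\mu$. Let $k\ge1$ and $c=C\sqrt{\mu+1}$. Then every $c$-scattered subset of $P$ has at most $k^{\mu+1}$ points, and $P$ has a $(c,k^{\mu+1},k)$-static clustering.*

*Proof.* Let $S$ be $c$-scattered. Choose a finite set $T$ of at least $\nu$ times that contains a witnessing time for each pair in $S$. Take $\varepsilon$ in (1) so small that each pair satisfies $|\bar p(t)-\bar q(t)|>c$ at its witnessing time.

Apply Lemma 2.2 to $\{u(t):t\in T\}$. It gives times $t_1,\dots,t_m$ with $m\le2\nu$, and a matrix $W$ with $s=m-\nu$ rows. For $p\in S$, let $y(p)=(\bar p(t_1),\dots,\bar p(t_m))$. By (ii), $Wy(p)=0$. By (i) and the Cauchy–Schwarz inequality, for every $t\in T$,

$$|\bar p(t)-\bar q(t)|\le\eta^{-1/2}\|y(p)-y(q)\|.$$

Distinct $p,q\in S$ therefore satisfy $\|y(p)-y(q)\|>c\sqrt\eta\ge(C_0+2)\sqrt m$.

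Obtain $x(p)\in\prod_iA(t_i)$ by rounding each $\bar p(t_i)$ to a nearest point of $A(t_i)$. Then $\|x(p)-y(p)\|\le\sqrt m$. Consequently

$$\|Wx(p)\|\le\sqrt m,\qquad\|x(p)-x(q)\|>C_0\sqrt m\quad(p\ne q).$$

Theorem 4.6 gives $|S|\le k^{m-s}=k^{\mu+1}$.

Now let $S$ be a maximal $c$-scattered subset. For every $p\in P$ there is a $q\in S$ such that $|p(t)-q(t)|\le c\,r(t)$ for all $t$. Assigning each $p$ to such a $q$ gives the clustering. □

The proof also shows that each cluster can keep a single input point as its center at all times.

**Corollary 5.2.** *A $(2C\sqrt{\mu+1},k^{\mu+1},k)$-static clustering can be computed in time polynomial in $n$, $d$ and $\mu$, on a real RAM that can find the real roots of polynomials of degree at most $2\mu$.*

*Proof.* We may assume $k<n$. Let $\tilde r(t)$ be the radius returned by the algorithm of [G] on $P[t]$, with ties broken by index. Then $r(t)\le\tilde r(t)\le2r(t)$.

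As in [HP, Lemmas 4.4 and 4.5], delete the $O(\mu n^4)$ roots of the nonzero differences between squared pairwise distances. On each remaining open interval, the order of the distances is fixed, so $\tilde r(t)$ is the distance between a fixed pair of points. On such an interval, the condition $|p(t)-q(t)|^2\le c^2\tilde r(t)^2$ is a polynomial inequality of degree at most $2\mu$. Here $c=C\sqrt{\mu+1}$.

Scan the points of $P$. Assign $p$ to an existing center $q$ if this inequality holds throughout all the intervals. If there is no such center, make $p$ a new center. The centers are $c$-scattered, so there are at most $k^{\mu+1}$ of them. Each point is within $2c\,r(t)$ of its center on the intervals. Since $r$ is continuous, this holds at all times. □

We turn to lower bounds. Let $m=\mu+2$, fix distinct times $t_1,\dots,t_m$, and put $\gamma_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. By Lagrange interpolation, values $v_1,\dots,v_m$ at these times come from a polynomial of degree at most $\mu$ exactly when $\sum_i\gamma_iv_i=0$. So for every tuple $a=(a_1,\dots,a_m)$ of points, with mean $\bar a$, there is a moving point $p_a$ of degree at most $\mu$ with

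$$\gamma_i\,p_a(t_i)=a_i-\bar a\qquad(i=1,\dots,m).\tag{8}$$

**Theorem 5.3.** *For all $\mu\ge0$, $k\ge2$ and $d\ge1$, there is a set of moving points in $\mathbb{R}^d$ with degree of motion $\mu$ for which every $(c,k^{\mu+1},k)$-static clustering has $c\ge\sqrt{(\mu+2)/48}$.*

*Proof.* All the points will move on one line.

Suppose first that $m<48$. Take the $(k+1)^{\mu+1}$ polynomials whose values at $t_1,\dots,t_{\mu+1}$ lie in $\{0,\dots,k\}$. At these times the optimal radius is $1/2$. Two of the points share a cluster, and at one of these times they are at distance at least 1. Hence $c\ge1$, which suffices.

Now suppose that $m\ge48$, and let $\epsilon=\sqrt{3/m}\le1/4$. For $a$ uniform in $\{1,\dots,k\}^m$, the variance of $\bar a$ is less than $k^2/(12m)$. By Chebyshev's inequality, $\bar a$ lies in a fixed interval of length $2k/\sqrt{3m}$ with probability at least $3/4$.

Cut this interval into $\lfloor k/2\rfloor\ge k/3$ equal pieces. Each has length at most $2\epsilon$, and one of them has probability at least $3/(2k)$. Let $P$ consist of the points $p_a$ for which $\bar a$ lies in that piece.

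By (8), $r(t_i)\le\epsilon/|\gamma_i|$ for each $i$. If two of the chosen tuples have $a_i\ne a_i'$, then

$$|p_a(t_i)-p_{a'}(t_i)|\ge(1-2\epsilon)/|\gamma_i|.$$

In particular, the points are distinct and $|P|\ge\frac32k^{\mu+1}$. Two of them share a cluster, and so

$$c\ge\frac{1-2\epsilon}{2\epsilon}=\sqrt{m/12}-1\ge\sqrt{m/48}.\qquad\square$$

The square root in Theorem 5.1 does not extend to all norms. For the maximum norm, Theorem 2.1 is exactly tight.

**Theorem 5.4.** *Let $k\ge2$ and $d=k(\mu+2)$, and give $\mathbb{R}^d$ the maximum norm. There is a set of moving points with degree of motion $\mu$ for which every $(c,N,k)$-static clustering with $N<k^{\mu+2}$ has $c\ge\mu+1$.*

*Proof.* Index the standard basis as $e_{ij}$, with $i\le m$ and $j\le k$. Take all $k^m$ points $p_a$ with $a_i\in\{e_{i1},\dots,e_{ik}\}$. Once $a_i$ is fixed, each coordinate of $a_i-\bar a$ varies by at most $1/m$. Thus $r(t_i)\le1/(2m|\gamma_i|)$.

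Two distinct points $p_a,p_{a'}$ share a cluster, and $a_i\ne a_i'$ for some $i$. At time $t_i$ their distance is at least $(1-1/m)/|\gamma_i|$. Therefore $c\ge m-1=\mu+1$. □

## 6. Conclusions

With the minimum number $k^{\mu+1}$ of clusters, the best competitive factor of a static clustering is $\Theta(\sqrt{\mu+1})$ in Euclidean space, uniformly in $d\ge1$ and $k\ge2$. Over all norms it is exactly $\mu+1$.

Three questions remain. The constants in Theorems 5.1 and 5.3 are far apart, and it would be good to know the true one. The algorithm of Corollary 5.2 is much slower than the $O(nk)$-time algorithm of [HP], which has a larger factor and more clusters, and one would like the advantages of both. Finally, we have not determined the best factor when more than $k^{\mu+1}$ clusters are allowed.

## References

[Ba] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, pages 251–260. Springer, 1989.

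[Be] W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 102:159–182, 1975.

[CDP] W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 280:643–689, 2015. arXiv:1306.2410.

[FM] S. A. Friedler and D. M. Mount. Approximation algorithm for the kinetic robust $K$-center problem. *Comput. Geom.*, 43:572–586, 2010.

[G] T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38:293–306, 1985.

[GGH+] J. Gao, L. J. Guibas, J. Hershberger, L. Zhang, and A. Zhu. Discrete mobile centers. *Discrete Comput. Geom.*, 30:45–63, 2003.

[Ha] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8:197–211, 1977.

[HKM+] I. van der Hoog, M. van Kreveld, W. Meulemans, K. Verbeek, and J. Wulms. Topological stability of kinetic $k$-centers. arXiv:1810.00794, 2018.

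[HP] S. Har-Peled. Clustering motion. *Discrete Comput. Geom.*, 31:545–565, 2004.

[K] H. Kesten. A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. *Math. Scand.*, 25:133–144, 1969.

[KPUU] D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich. Sampling projections in the uniform norm. arXiv:2401.02220, 2024.

[MO] A. Mikhalev and I. V. Oseledets. Rectangular maximum-volume submatrices and their applications. arXiv:1502.07838, 2015.

[RV] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015(19):9594–9617, 2015.
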